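# Generalized Canonical Correlation Analysis without Variances: Compatible Linear Regressions and the Exact Region of the Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The factors of a generalized canonical correlation analysis are eigenvectors of a matrix made of the regression coefficients of each set of variables on each other set. This matrix survives when variances are infinite, provided that the regressions are affine. We assume this, the absence of affine relations between the variables, and a moment of order $s\in[1,2)$. We characterize the matrices that occur and prove that, as the law and the sizes of the sets vary, their eigenvalues fill exactly an open convex region of the complex plane. For two sets, a matrix occurs if and only if its eigenvalues lie in this region. Finally, a recursive process estimates the leading invariant subspaces from i.i.d. data, under a first moment and a gap between real parts of eigenvalues.

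**Key Words and Phrases:** Canonical correlation analysis, Infinite variance, Linear regression, Stable laws, Stochastic approximation

**AMS Subject Classifications. Primary:** 62H20; **Secondary:** 62L20, 60E07, 47A12.

## 1 Introduction

Monnez (2008) estimates the factors of the generalized canonical correlation analysis (gCCA) of Carroll (1968) from a stream of observations of a vector $Z=(Z^1,\dots,Z^q)$ with fourth moments. The factors are eigenvectors of a matrix $B$, which his method builds block by block, by regressing $Z^l$ on $Z^k$. But a regression function needs only a first moment. If the regressions are affine and the variances may be infinite, which matrices $B$ occur, and where are their eigenvalues?

We answer both questions for vectors with no affine relation and a moment of order $s\in[1,2)$.

- The matrices that occur are characterized by a dual criterion. They form an open set, and each is realized by a stable law of index greater than $s$ (Theorem 3).
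- Their eigenvalues, over all sizes of the sets, fill exactly the interior of the convex hull of the $\ell^s$ numerical range of the $(q,q)$ matrix of ones (Theorem 5). They can be non-real for every $s<2$, and negative if $q\ge3$.
- For two sets, this condition on the eigenvalues is also sufficient (Theorem 6). For instance, two real variables with moments of order $4/3$ can have regression slopes $a$ and $b$ if and only if $-1/8<ab<1$.
- For one variable per set and $s=1$, slopes are compatible if and only if their product around every cycle has modulus less than 1 (Theorem 7).

Later streaming methods (Bhatia et al., 2018; Monnez and Skiredj, 2021; Chapman et al., 2023) require at least second moments. Robust canonical analysis (Taskinen et al., 2006) works with elliptical laws, for which the eigenvalues are real. Linear regression for stable laws is due to Kanter (1972), Miller (1978) and, in the complex case, Cambanis (1983). Hardin (1982) studied the much stronger property that all regressions between linear combinations are linear. Compatibility of conditional specifications is the subject of Arnold et al. (1999). To our knowledge, the matrices of pairwise regressions have not been characterized without variances.

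Theorem 5 also sharpens results of operator theory. Products of conditional expectations, and their averages, are known to have their $L^s$ spectrum in a Stolz region (Delyon and Delyon, 1999; Cohen, 2007; Cohen et al., 2014). Corollary 8 gives the exact regions for the sum and the product of $q$ conditional expectations when $1<s<2$. The inclusion comes from the classical numerical range argument (Lumer, 1961), close to its use for symmetric Markov semigroups by Liskevich and Perelmuter (1995) and Haase (2016). The new point is that the whole region is attained.

Section 2 defines the analysis, Section 3 treats compatibility, Section 4 the eigenvalues and Section 5 the estimation. We write $A'$ for the transpose of $A$ and $e_k$ for the $k$th coordinate vector. For $x\in\mathbb C$ we put $x^{\langle s-1\rangle}=|x|^{s-2}\bar x$, with value 0 at 0. The abbreviation *a.e.* refers to Lebesgue measure.

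## 2 Generalized canonical correlation analysis of an integrable random vector

Let $q\ge2$, let $Z^k$ take values in $\mathbb R^{m_k}$, and let $p=\sum_k m_k$. For $1\le s\le2$, consider the assumptions:

(H1) *The components of $Z$ satisfy no affine relation.*

(H2) *$E\|Z\|^s<\infty$.*

(H3) *For all $k,l$, there is an $(m_k,m_l)$ matrix $B^{kl}$ such that*
$$E[Z^l\mid Z^k]=EZ^l+(B^{kl})'(Z^k-EZ^k).$$

By H1, the $B^{kl}$ are unique and $B^{kk}=I$. We call $B=(B^{kl})$ the *regression matrix* of $Z$. A *candidate* is any real block matrix of this shape with identity diagonal blocks. We denote by $\mathcal B_s$ the set of candidates that are the regression matrix of some $Z$ satisfying H1, H2 and H3.

For $\theta=(\theta^1,\dots,\theta^q)\in\mathbb C^p$, put $f_k=(\theta^k)'(Z^k-EZ^k)$. Since $E[f_l\mid Z^k]=(B^{kl}\theta^l)'(Z^k-EZ^k)$,
$$B\theta=\lambda\theta\iff E\Big[\sum_l f_l\;\Big|\;Z^k\Big]=\lambda f_k\quad\text{for all }k.\tag{1}$$

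When $s=2$, $B^{kl}=(\operatorname{Cov}Z^k)^{-1}\operatorname{Cov}(Z^k,Z^l)$ and $B$ is the matrix of Monnez (2008). Its eigenvalues lie in $[0,q]$, and (1) is the stationarity equation of Carroll's criterion. For every $s$, we therefore call the eigenvectors of $B$ the *general factors*.

Assumption H3 holds for integrable elliptical laws. When all $m_k=1$, it also holds for all symmetric $\alpha$-stable laws with $\alpha>1$. For example, let $\xi_1,\xi_2$ be i.i.d. symmetric $\alpha$-stable, $1<\alpha<2$, and let $0<t<1$. Lemma 2 below shows that $Z=(\xi_1-t\xi_2,\ t\xi_1+\xi_2)$ has slopes
$$B^{21}=-B^{12}=\frac{t^{\alpha-1}-t}{1+t^\alpha}>0 .$$
The eigenvalues of $B$ are then $1\pm\mathrm iB^{21}$.

## 3 Compatibility of linear regression functions

### 3.1 Two lemmas

**Lemma 1** *Every $B\in\mathcal B_s$ is the regression matrix of a centered vector $Y\in L^s$ whose law is equivalent to Lebesgue measure.*

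**Proof.** Let $(Z_n)$ be i.i.d. centered vectors realizing $B$, and let $(g_n)$ be an independent sequence of i.i.d. $N(0,1)$ variables. The series $Y=\sum_{n\ge1}2^{-n}g_nZ_n$ converges a.s. and in $L^s$. Conditioning first on $(g_n,Z_n^k)_{n\ge1}$ gives $E[Y^l\mid Y^k]=(B^{kl})'Y^k$.

Given $(Z_n)$, the vector $Y$ is Gaussian with covariance $\sum4^{-n}Z_nZ_n'$. This matrix is a.s. invertible, since by H1 the $Z_n$ span $\mathbb R^p$ a.s. ■

The second lemma is the criterion of Kanter and Miller.

**Lemma 2** *Let $1<\alpha<2$ and let $B$ be a candidate. Let $\Gamma$ be a finite measure on $\mathbb R^p$, carried by no proper linear subspace, with $\int\|z\|^\alpha d\Gamma<\infty$. Suppose that, for $k\ne l$ and $t\in\mathbb R^{m_k}$,*
$$\int\langle t,z^k\rangle^{\langle\alpha-1\rangle}\big(z^l-(B^{kl})'z^k\big)\,d\Gamma(z)=0.\tag{2}$$
*Then the symmetric $\alpha$-stable vector $Z$ with characteristic function $\exp(-\int|\langle t,z\rangle|^\alpha d\Gamma)$ satisfies H1, H2 for all $s<\alpha$, and H3 with matrix $B$.*

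**Proof.** Existence and moments are standard (Samorodnitsky and Taqqu, 1994, Chapters 1 and 2). Every nonzero linear form of $Z$ is a nondegenerate stable variable, which gives H1.

Differentiate the characteristic function at the point whose only nonzero block is $t$, in position $k$. Take the direction with block $v$ in position $l$, block $-B^{kl}v$ in position $k$, and zero elsewhere. By (2),
$$E\big[\langle v,Z^l-(B^{kl})'Z^k\rangle\,e^{\mathrm i\langle t,Z^k\rangle}\big]=0$$
for all $t$ and $v$. This is H3. ■

### 3.2 The criterion

A *test of order $s$* is a family $\phi=(\phi_{kl})_{k\ne l}$ of odd Borel maps $\phi_{kl}:\mathbb R^{m_k}\to\mathbb R^{m_l}$, positively homogeneous of degree $s-1$, such that
$$\|\phi\|=\max_{k\ne l}\sup_{\|x\|=1}\|\phi_{kl}(x)\|<\infty.$$
For a candidate $B$, put
$$\Phi_{\phi,B}(z)=\sum_{k\ne l}\big\langle\phi_{kl}(z^k),\,z^l-(B^{kl})'z^k\big\rangle .$$

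**Theorem 3** *Let $1\le s<2$ and let $B$ be a candidate. The following are equivalent.*

(a) *$B\in\mathcal B_s$.*

(b) *Every test $\phi$ of order $s$ such that $\Phi_{\phi,B}\le0$ a.e. vanishes a.e.*

(c) *There is $\varepsilon>0$ such that, for all $\alpha\in(s,s+\varepsilon)$, every candidate within distance $\varepsilon$ of $B$ is the regression matrix of a symmetric $\alpha$-stable vector satisfying H1.*

**Proof.** Clearly (c) implies (a).

*(a) implies (b).* Take $Y$ as in Lemma 1. By H2 and H3, $\Phi_{\phi,B}(Y)$ is integrable with mean zero. Hence $\Phi_{\phi,B}\le0$ a.e. forces $\Phi_{\phi,B}=0$ a.e. Taking the part that is odd in $z^k$ and odd in $z^l$ gives
$$\langle\phi_{kl}(z^k),z^l\rangle+\langle\phi_{lk}(z^l),z^k\rangle=0\quad\text{a.e.}$$
Replacing $z^k$ by $2z^k$ multiplies these two terms by $2^{s-1}$ and $2$. Since $s\ne2$, both vanish a.e. Thus $\phi=0$ a.e.

*(b) implies (c).* Let $S$ be the unit sphere of $\mathbb R^p$. We first prove that there are $\varepsilon\in(0,2-s)$ and $c>0$ such that
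$$\|\phi\|\le c\,\max_S\,(\Phi_{\phi,\tilde B})^+\tag{3}$$
for all $\alpha\in(s,s+\varepsilon)$, all candidates $\tilde B$ within $\varepsilon$ of $B$, and all continuous tests $\phi$ of order $\alpha$.

Otherwise there are $\alpha_n\to s$, $\tilde B_n\to B$ and continuous tests $\phi^n$ of order $\alpha_n$ such that
$$\|\phi^n\|=1,\qquad \Phi_n(z):=\Phi_{\phi^n,\tilde B_n}(z)\le\|z\|^{\alpha_n}/n\quad\text{for all }z.\tag{4}$$
Along a subsequence, the restrictions of the $\phi^n_{kl}$ to the unit spheres converge weak\* in $L^\infty$. Extend the limits by homogeneity to a test $\phi$ of order $s$. In polar coordinates we see that $\phi^n_{kl}\to\phi_{kl}$ and $\Phi_n\to\Phi_{\phi,B}$ against every bounded Borel function with compact support. So $\Phi_{\phi,B}\le0$ a.e., and $\phi=0$ a.e. by (b).

Since $\|\phi^n\|=1$, a further subsequence provides an index $k$ and unit vectors $x_n\to x$ in $\mathbb R^{m_k}$ such that $\phi^n_{kl}(x_n)\to u^l$ for $l\ne k$, with the $u^l$ not all zero. Evaluate (4) at a random point $z$ chosen as follows: $z^k=x_n$, and the other blocks are independent, $z^l$ being uniform on the ball of radius 1 centered at $(B^{kl})'x+u^l$.

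Take expectations. The terms of $\Phi_n$ with first index $k$ have a sum tending to $\sum_l\|u^l\|^2>0$. A term with first index $j\ne k$ is the integral of some $\phi^n_{jl}$ against a uniformly convergent sequence of bounded functions with a fixed compact support. It therefore tends to 0. The right side of (4) also tends to 0. This contradiction proves (3).

Now fix $\alpha$ and $\tilde B$ as in (3), and let $\sigma$ be the uniform probability on $S$. The functions $\Phi_{\phi,\tilde B}$, for continuous tests $\phi$ of order $\alpha$, form a subspace $V$ of $C(S)$. By (3), the linear form $g\mapsto-\int g\,d\sigma$ is bounded above on $V$ by the sublinear functional $c'\max g^+$, for some $c'$. As in Strassen (1965), extend it to $C(S)$ with the same bound by the Hahn–Banach theorem.

The extension is nonpositive on nonpositive functions, so it is given by a positive measure $\Gamma_0$. Then $\Gamma=\sigma+\Gamma_0$ has full support in $S$ and annihilates $V$. The tests with a single nonzero entry $\phi_{kl}(x)=\langle t,x\rangle^{\langle\alpha-1\rangle}v$ give (2) for $\tilde B$. Lemma 2 concludes. ■

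Thus $\mathcal B_s$ is open among candidates, and $\mathcal B_s=\bigcup_{s<\alpha<2}\mathcal B_\alpha$. In contrast, $\mathcal B_2$ is constrained by the symmetry of the covariance matrix.

## 4 Eigenvalues of the regression matrix

### 4.1 Definition of the region

It costs nothing to weight the blocks. Let $W=(w_{kl})$ be a real circulant $(q,q)$ matrix that is not a multiple of $I$, and put $B_W=(w_{kl}B^{kl})$. The gCCA corresponds to the matrix of ones $W=J$. As in (1),
$$B_W\theta=\lambda\theta\iff\sum_lw_{kl}E[f_l\mid Z^k]=\lambda f_k\quad\text{for all }k.\tag{5}$$
For $z\in\mathbb C^q$ define
$$Q_s(z)=\sum_{k,l}w_{kl}\,z_k^{\langle s-1\rangle}z_l,\qquad N_s(z)=\sum_k|z_k|^s.$$
Let $K_s(W)$ be the closed convex hull of $\{Q_s(z)/N_s(z):z\ne0\}$, and let $\Omega_s(W)$ be its interior in $\mathbb C$.

**Lemma 4** *Let $1\le s<2$. Then $w_{11}\in\Omega_s(W)$. Moreover, for each $\lambda\in\Omega_s(W)$, there are $\alpha\in(s,2)$ and a random vector $z$ with finitely many values in $\mathbb C^q$ such that*
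$$N_\alpha(z)=1,\qquad P(z=e_1)>0,\qquad EQ_\alpha(z)=\lambda.$$

**Proof.** Choose $k\ne l$ with $w_{kl}\ne0$. At $z=e_k+te^{\mathrm i\varphi}e_l$, with $t>0$,
$$\frac{Q_s(z)}{N_s(z)}=w_{11}+\frac{w_{kl}\,te^{\mathrm i\varphi}+w_{lk}\,t^{s-1}e^{-\mathrm i\varphi}}{1+t^s}.\tag{6}$$
Since $s\ne2$, we can choose $t$ with $|w_{kl}|t\ne|w_{lk}|t^{s-1}$. As $\varphi$ varies, (6) then describes a nondegenerate ellipse centered at $w_{11}$.

Next write $\lambda=(1-\delta)\mu+\delta w_{11}$ with $\mu\in\Omega_s(W)$ and $0<\delta<1$. The point $\mu$ is interior to the convex hull of finitely many ratios $Q_s(z)/N_s(z)$. For fixed $z$, the ratio is continuous in $s$. So $\mu$ remains in this hull when $s$ is replaced by a slightly larger $\alpha$. It remains to normalize these vectors $z$ and to note that $Q_\alpha(e_1)=w_{11}$. ■

### 4.2 The exact region

**Theorem 5** *Let $1\le s<2$. As the sizes $m_k$ and the matrix $B\in\mathcal B_s$ vary, the set of eigenvalues of $B_W$ is exactly $\Omega_s(W)$. Each point is attained by a symmetric stable vector with all $m_k=2$.*

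**Proof.** Let $B_W\theta=\lambda\theta$ with $\theta\ne0$. Take $Y$ as in Lemma 1, and put $f(y)=((\theta^k)'y^k)_k$. Multiply (5) by $f_k(Y)^{\langle s-1\rangle}$, sum over $k$ and take expectations:
$$EQ_s(f(Y))=\lambda\,EN_s(f(Y)).$$

Suppose that $\lambda\notin\Omega_s(W)$. There is then $u\ne0$ with $\operatorname{Re}u(\lambda-\mu)\ge0$ for all $\mu\in K_s(W)$. By Lemma 4, the inequality is strict at $\mu=w_{11}$. The function
$$\Psi(y)=\operatorname{Re}u\big(\lambda N_s(f(y))-Q_s(f(y))\big)$$
is nonnegative and $E\Psi(Y)=0$. Hence $\Psi=0$ a.e.

Integrate $\Psi$ against the standard Gaussian law of $\mathbb R^p$. Under this law the $f_k$ are independent and centered, so the terms of $Q_s$ with $k\ne l$ disappear. The integral equals $\operatorname{Re}u(\lambda-w_{11})\sum_kE|f_k|^s>0$, a contradiction.

Conversely, let $\lambda\in\Omega_s(W)$, and take $\alpha$ and $z$ from Lemma 4. Apply an independent uniform cyclic shift to the coordinates of $z$. This preserves $Q_\alpha$ and $N_\alpha$. Each $e_k$ now has positive probability, and the numbers $\tau_{kl}=q\,E[z_k^{\langle\alpha-1\rangle}z_l]$ satisfy
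$$\tau_{kk}=1,\qquad\sum_lw_{kl}\tau_{kl}=\lambda\quad\text{for all }k.\tag{7}$$

Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle t,x\rangle=\operatorname{Re}\bar tx$. Let $G$ be uniform on the unit circle and independent of $z$. Let $\Gamma$ be the law of $\zeta=(z_1G,\dots,z_qG)$. It is carried by no proper real subspace.

By rotation invariance, $E[\langle v,G\rangle^{\langle\alpha-1\rangle}G]=c\,|v|^{\alpha-2}v$ for a constant $c$. Since $\langle t,z_kG\rangle=\langle\bar z_kt,G\rangle$, we get for $t\ne0$
$$E\big[\langle t,\zeta^k\rangle^{\langle\alpha-1\rangle}\zeta^l\big]=\frac cq\,|t|^{\alpha-2}\,t\,\tau_{kl}.$$
So (2) holds when $(B^{kl})'$ is multiplication by $\tau_{kl}$. Lemma 2 gives a stable vector in $\mathbb C^q$ satisfying H1, H2 and
$$E[Z^l\mid Z^k]=\tau_{kl}Z^k.\tag{8}$$
By (7), the variables $f_k=Z^k$, which correspond to $\theta^k=(1,\mathrm i)'$, satisfy (5). ■

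For the gCCA, $Q_s(z)=(\sum_kz_k^{\langle s-1\rangle})(\sum_lz_l)$. This yields the following description.

- $\Omega_1(J)$ is the disc $|\lambda-1|<q-1$. Indeed $|Q_1-N_1|\le(q-1)N_1$, and the vectors $(1,\varepsilon e^{\mathrm i\varphi},\dots,\varepsilon e^{\mathrm i\varphi})$ give every boundary point as $\varepsilon\to0$.
- If $q\ge3$, $\Omega_s(J)$ contains negative numbers for every $s<2$. Indeed $Q_s(1,1,-x,0,\dots,0)=(2-x^{s-1})(2-x)<0$ for $x$ slightly larger than 2, and $1$ is an interior point.
- As $s\to2$, $Q_s/N_s$ tends uniformly to $Q_2/N_2$, whose values lie in $[0,q]$. So the eigenvalues are in $[0,q]$ as soon as all moments of order less than 2 are finite.

### 4.3 Two sets, and one variable per set

Let $\Lambda_s$ be the interior of the convex hull of the ellipses
$$\varphi\mapsto\frac{te^{\mathrm i\varphi}+t^{s-1}e^{-\mathrm i\varphi}}{1+t^s},\qquad0<t\le1.$$
By (6), $\Lambda_s=\Omega_s(W)$ for $q=2$ and $W=J-I$. This lens is symmetric about both axes. It meets the real axis in $(-1,1)$ and the imaginary axis in $\mathrm i(-\kappa_s,\kappa_s)$, where
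$$\kappa_s=\sup_{0<t\le1}\frac{t^{s-1}-t}{1+t^s}.$$
This constant also appears in the study of the numerical index of $\ell^s_2$ (Martín and Merí, 2009).

**Theorem 6** *Let $q=2$ and $1\le s<2$, with arbitrary $m_1,m_2$. A candidate $B$ belongs to $\mathcal B_s$ if and only if all eigenvalues of $B-I$ lie in $\Lambda_s$.*

**Proof.** Necessity is Theorem 5. For sufficiency, call a complex square matrix $T$ *realizable* if there are centered complex vectors $X,Y\in L^s$, with no affine relation between their real and imaginary components, such that
$$E[Y\mid X]=TX,\qquad E[X\mid Y]=TY.$$
This property is preserved by similarity. It is also preserved by direct sums, on taking independent pairs.

By (7) and (8) with $W=J-I$, every scalar $\mu\in\Lambda_s$ is realizable. Hence so is $\mu I$. By Theorem 3(c), so is $\mu I+\varepsilon N$, where $N$ is a nilpotent Jordan block and $\varepsilon>0$ is small. This matrix is similar to $\mu I+N$. By the Jordan decomposition, every matrix with spectrum in $\Lambda_s$ is realizable.

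Apply this to $T=B'-I$. Split $X$ and $Y$ into blocks of sizes $m_1,m_2$, and put $Z^1=\operatorname{Re}X^1$, $Z^2=\operatorname{Re}Y^2$. Then
$$E[Z^2\mid X]=(B^{12})'Z^1,\qquad E[Z^1\mid Y]=(B^{21})'Z^2.$$
Thus $Z$ satisfies H1, H2 and H3 with matrix $B$. ■

Since $\Lambda_1$ is the unit disc, $B\in\mathcal B_1$ if and only if $B^{12}B^{21}$ has spectral radius less than 1. For two real variables with slopes $a$ and $b$, the condition is
$$-\kappa_s^2<ab<1.$$
For $s=4/3$, the substitution $u=t^{-1/3}-t^{1/3}$ gives $\kappa_s=\sup_{u\ge0}u/(u^2+2)$, so $\kappa_s^2=1/8$.

The case $m_k=1$ corresponds to normed principal component analysis.

**Theorem 7** *Let all $m_k=1$. A candidate $B=(b_{kl})$ belongs to $\mathcal B_1$ if and only if*
$$|b_{k_1k_2}b_{k_2k_3}\cdots b_{k_nk_1}|<1$$
*for all $n\ge2$ and all distinct $k_1,\dots,k_n$.*

**Proof.** With $Y$ as in Lemma 1 and $k\ne l$,
$$|b_{kl}|\,E|Y^k|=|E[\operatorname{sgn}(Y^k)Y^l]|<E|Y^l|.$$
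Multiplying around a cycle gives necessity.

Conversely, choose $\gamma>1$ such that the numbers $\gamma b_{kl}$, $k\ne l$, still satisfy the condition. Let $d_l$ be the largest product of the $\gamma|b_{jk}|$ along a path ending at $l$, the trivial path having product 1. Then $\gamma|b_{kl}|d_k\le d_l$. Dividing each $Z^k$ by $d_k$ changes $b_{kl}$ into $b_{kl}d_k/d_l$. We may therefore assume that $|b_{kl}|<1$ for $k\ne l$.

We check Theorem 3(b). A test of order 1 has the form $\phi_{kl}=c_{kl}\operatorname{sgn}$. If $\Phi_{\phi,B}\le0$ a.e., the inequality holds on every open orthant by continuity. Put $z^l=1$, and let each other $z^k$ tend to 0 with the sign of $c_{kl}$ (either sign if $c_{kl}=0$). We get
$$\sum_{k\ne l}|c_{kl}|\le\sum_{k\ne l}c_{lk}b_{lk}.$$
Summing over $l$ and using $|b_{lk}|<1$ shows that all the $c_{kl}$ vanish. ■

Theorem 6 does not extend to three sets. Take $b_{12}=b_{21}=3/2$ and the other slopes zero. The eigenvalues $5/2$, $1$, $-1/2$ lie in $\Omega_1(J)$, but the cycle condition fails.

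### 4.4 Sums and products of conditional expectations

Let $P$ be the cyclic shift matrix, with entries 1 at the positions $(k,k+1)$ modulo $q$. Write $E_k=E[\,\cdot\mid\mathcal F_k]$ for sub-$\sigma$-fields $\mathcal F_1,\dots,\mathcal F_q$ of a probability space.

**Corollary 8** *Let $1<s<2$. On complex $L^s$,*
$$\operatorname{spec}(E_1+\dots+E_q)\subset K_s(J),\qquad\operatorname{spec}(E_1\cdots E_q)\subset\{\lambda^q:\lambda\in K_s(P)\}.$$
*Each inclusion is an equality for a suitable space and suitable $\sigma$-fields. The same holds on $L^{s/(s-1)}$, with the same regions.*

**Proof.** On $\bigoplus_kL^s(\mathcal F_k)$, with norm $\|f\|^s=EN_s(f)$, define $(\mathcal Tf)_k=\sum_lw_{kl}E_kf_l$. Then
$$E\sum_kf_k^{\langle s-1\rangle}(\mathcal Tf-\lambda f)_k=EQ_s(f)-\lambda EN_s(f).$$
Hölder's inequality gives $\|\mathcal Tf-\lambda f\|\ge\operatorname{dist}(\lambda,K_s(W))\|f\|$. Boundary points of the spectrum are approximate eigenvalues, and the complement of $K_s(W)$ is connected and unbounded. Hence $\operatorname{spec}\mathcal T\subset K_s(W)$.

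For $W=J$, the operators $\mathcal T$ and $\sum E_k$ are the two compositions of the maps $g\mapsto(E_kg)_k$ and $f\mapsto\sum f_k$. They have the same nonzero spectrum. For $W=P$, the operator $\mathcal T^q$ is block diagonal. Its first block is the restriction of $E_1\cdots E_q$ to $L^s(\mathcal F_1)$, which has the same nonzero spectrum as $E_1\cdots E_q$. Both regions contain 0, so the inclusions follow.

For equality, take a dense sequence $(\lambda_n)$ in $\Omega_s(W)\setminus\{0\}$ and independent vectors $Z_{(n)}$ satisfying (7) and (8) for $\lambda_n$. Let $\mathcal F_k=\sigma(Z^k_{(n)},n\ge1)$. Then $\lambda_n$ is an eigenvalue of the sum when $W=J$, and $\lambda_n^q$ is an eigenvalue of the product when $W=P$. We conclude because spectra are closed. The last assertion follows by taking adjoints. ■

## 5 Stochastic approximation of the general factors

### 5.1 Definition of the process

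The sample gCCA always has its eigenvalues in $[0,q]$. It therefore cannot be consistent when $B$ has an eigenvalue elsewhere. The regression method of Monnez (2008) can be, once the regressor is normalized.

Let $(Z_n)$ be i.i.d. copies of $Z$, and put $R^k_n=((Z^k_n)',1)'$. For $k\ne l$, starting from fixed $(m_k+1,m_l)$ matrices, define
$$A^{kl}_{n+1}=A^{kl}_n-a_n\frac{R^k_n}{\|R^k_n\|}\Big((R^k_n)'A^{kl}_n-(Z^l_n)'\Big).$$
Let $B_n$ be the candidate whose block $(k,l)$ consists of the first $m_k$ rows of $A^{kl}_n$.

No covariance metric is available, so we use the Euclidean form of the iteration of Oja and Karhunen (1985):
$$X_{n+1}=\operatorname{orth}\big((I+b_nB_n)X_n\big),\qquad b_n=\frac{a_n}{1+2a_n\|B_n\|}.$$
Here $\operatorname{orth}$ is Gram–Schmidt orthonormalization and $\|B_n\|$ is the operator norm. The initial $(p,r)$ matrix $X_1$, with $r\le p$, has a density and is independent of the data. The choice of $b_n$ makes $I+b_nB_n$ invertible. Suppose:

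(H4) *Either $a_n=a/n$ with $a>0$; or $s>1$, $a_n>0$, $\sum a_n=\infty$ and $\sum a_n^s<\infty$.*

### 5.2 Convergence of the process

Order the eigenvalues of $B$, with multiplicity, by decreasing real part. Say that there is a *gap at $j$* if $j=p$ or $\operatorname{Re}\lambda_j>\operatorname{Re}\lambda_{j+1}$. In that case, let $V_j$ be the real invariant subspace associated with $\lambda_1,\dots,\lambda_j$.

**Theorem 9** *Assume H1 to H4, with $1\le s\le2$. Then the following hold a.s.*

(i) *$B_n\to B$.*

(ii) *If there is a gap at $j\le r$, the span of the first $j$ columns of $X_n$ converges to $V_j$.*

(iii) *If $\lambda_1$ is not real and there is a gap at 2, the limit points of the first column $X^1_n$ are all the unit vectors of the plane $V_2$.*

**Proof.** (i) We use the classical blocking argument. Infinite variance was treated by Krasulina (1969), and linear recursions under a law of large numbers by Walk and Zsidó (1989).

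Fix $k,l$, and let $A$ be the matrix such that $E[(Z^l_n)'\mid Z^k_n]=(R^k_n)'A$. Then $D_n=A^{kl}_n-A$ satisfies
$$D_{n+1}=D_n-a_nH_nD_n+a_n\xi_n,$$
where
$$H_n=\frac{R^k_n(R^k_n)'}{\|R^k_n\|},\qquad\xi_n=\frac{R^k_n}{\|R^k_n\|}\big((Z^l_n)'-(R^k_n)'A\big).$$
Both sequences are i.i.d. and in $L^s$. By H3, $E\xi_n=0$. By H1, $H=EH_n$ is positive definite; let $h$ be its smallest eigenvalue.

Fix a small $\tau>0$. Cut the integers into consecutive blocks $[n_j,n_{j+1})$ over which the sum of the $a_n$ tends to $\tau$. For any centered i.i.d. sequence $(\eta_n)$ in $L^s$, the block sums of $a_n\eta_n$ tend to 0 a.s. In the first case of H4, this follows from the strong law and summation by parts. In the second, $\sum a_n\eta_n$ is a martingale bounded in $L^s$ (von Bahr and Esseen, 1965), so it converges.

Apply this to the centered versions of $H_n$, $\|H_n\|$, $\xi_n$ and $\|\xi_n\|$. For large $j$, with constants $c$ independent of $\tau$, Gronwall's inequality gives
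$$\|D_n-D_{n_j}\|\le c\tau(1+\|D_{n_j}\|)\qquad(n_j\le n\le n_{j+1}).$$
Substituting this in the recursion gives
$$\|D_{n_{j+1}}-(I-\tau H)D_{n_j}\|\le c\tau^2(1+\|D_{n_j}\|).$$
Since $\|I-\tau H\|=1-\tau h$, we obtain $\limsup\|D_n\|=O(\tau)$. Let $\tau\to0$ along a sequence.

(ii) Condition on the data, so that $B_n\to B$, $b_n\to0$ and $\sum b_n=\infty$. Assume $j<p$, the other case being trivial. As in Monnez (2008), we pass to exterior powers. The exterior product of the first $j$ columns of $X_n$ is a positive multiple of $y_n$, where $y_1=X_1^1\wedge\dots\wedge X_1^j$ and
$$y_{n+1}=\wedge^j(I+b_nB_n)\,y_n=\big(I+b_n(L+o(1))\big)y_n.$$

The eigenvalues of $L$ are the sums of $j$ eigenvalues of $B$. Thus $\ell=\lambda_1+\dots+\lambda_j$ is real and simple, with eigenline $\wedge^jV_j$. The other eigenvalues have real parts below $\ell-4\delta$ for some $\delta>0$.

Write $y=(u,v)$ along this line and its invariant complement. On the complement, choose a norm such that $\|I+bL\|\le1+b(\ell-4\delta)$ for small $b>0$. There is a sequence $\varepsilon_n\to0$ such that, for all solutions and all $n$ beyond some $N$, we have $\varepsilon_n\le\delta/2$ and
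$$|u_{n+1}|\ge(1+b_n\ell)|u_n|-b_n\varepsilon_n(|u_n|+\|v_n\|),$$
$$\|v_{n+1}\|\le(1+b_n(\ell-4\delta))\|v_n\|+b_n\varepsilon_n(|u_n|+\|v_n\|).$$

Put $\rho_n=\|v_n\|/|u_n|$. If $N$ is large enough and $\rho_n\le1$ at some $n\ge N$, then
$$|u_{n+1}|\ge(1+b_n(\ell-\delta))|u_n|,\qquad\rho_{n+1}\le(1-2\delta b_n)\rho_n+3b_n\varepsilon_n\le1.$$
In this case $\rho_n\to0$, which is the required convergence. Moreover, $|u_n|$ is eventually at least a positive multiple of $\pi_n=\prod_{N\le i<n}(1+b_i(\ell-\delta))$.

Otherwise $\|v_{n+1}\|\le(1+b_n(\ell-3\delta))\|v_n\|$ for all $n\ge N$, so $y_n=o(\pi_n)$. The initial values $y_1$ with this property form a linear subspace. It is proper, because every step is invertible and solutions of the first kind exist. Decomposable vectors span the exterior power, so $y_1$ lies in this subspace only when a nonzero polynomial in $X_1$ vanishes. This has probability zero.

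(iii) We may assume $r\ge2$, since adding a column does not change $X_n^1$. By (ii), the distance from $X^1_n$ to $V_2$ tends to 0. Let $\psi$ be a nonzero complex linear form with $\psi B=\lambda_1\psi$. It maps the real plane $V_2$ bijectively onto $\mathbb C$, so $|\psi(X^1_n)|$ is eventually bounded away from 0.

Hence $\psi(X^1_{n+1})$ is a positive multiple of $(1+b_n(\lambda_1+o(1)))\psi(X^1_n)$. Its argument moves by steps $b_n(\operatorname{Im}\lambda_1+o(1))$, which tend to 0 and have a divergent sum. Every direction is therefore a limit point. ■

The individual factors are recovered from the $(r,r)$ matrix $X_n'B_nX_n$. Suppose that there is a gap at $r$. Along any subsequence on which $X_n$ converges, this matrix tends to the matrix of $B|_{V_r}$ in the limiting basis. So its eigenvalues converge to $\lambda_1,\dots,\lambda_r$. For each simple one, $X_n$ times the corresponding eigenvector converges, up to a scalar, to the general factor.

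By the example of Section 2, case (iii) occurs for every $s<2$, already for two real variables.
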